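\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{hyp}[thm]{Hypothesis}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\begin{document}
\title[Exact rates of drift estimation]{Exact rates of drift estimation for self-similar Gaussian processes at discrete observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

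\begin{abstract}
Let $X_t=\mu t+\sigma G_t$ be observed at arbitrary distinct times $t_1,\dots,t_n$, where $G$ is a self-similar Gaussian process of index $\gamma$. Under a spectral hypothesis which attaches an exponent $p\in(0,\infty]$ to $G$, we prove that the mean square error of the maximum likelihood estimator of $\mu$ has the exact order $\|(t_1,\dots,t_n)\|_p^{2\gamma-2}$, uniformly over all designs. This gives a necessary and sufficient condition for strong consistency. For designs without large gaps we find the asymptotic constant, a bivariate normal limit with explicit normalization, and the law of the iterated logarithm. The results cover all nine families of processes for which Luo proved consistency under power growth of $t_n$. For eight of them $p=\infty$, and we characterize the increasing unbounded designs that are asymptotically as good as continuous observation. For the remaining family $p$ is finite, and the known upper bound is too large by a power of $n$.

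\smallskip
\noindent\textbf{Keywords:} Gaussian process; maximum likelihood estimator; strong consistency; Szeg\H{o}'s theorem; M\"untz spaces.
\end{abstract}
\maketitle

\section{Introduction}

We study the model
\begin{equation}\label{model}
X_t=\mu t+\sigma G_t,\qquad t\ge 0,
\end{equation}
in which $G$ is a centred Gaussian process with known covariance $R$, and $\mu\in\R$ and $\sigma>0$ are unknown. The data are $\bX=(X_{t_1},\dots,X_{t_n})'$, where $t_1,t_2,\dots$ are distinct positive numbers. They need not be monotone or unbounded. Put $\bt=(t_1,\dots,t_n)'$ and $\bV=(R(t_i,t_j))_{i,j\le n}$. When $\bV$ is invertible, the maximum likelihood estimators are
\begin{equation}\label{mle}
\hat\mu_n=\frac{\bt'\bV^{-1}\bX}{I_n},\qquad
\hat\sigma_n^2=\frac1n(\bX-\hat\mu_n\bt)'\bV^{-1}(\bX-\hat\mu_n\bt),\qquad
\text{where } I_n=\bt'\bV^{-1}\bt .
\end{equation}

Hu, Nualart, Xiao and Zhang \cite{HNXZ} studied these estimators for fractional Brownian motion, and Kuang and Liu \cite{KL} for sub-fractional Brownian motion. Luo \cite{Luo} assumed that $\bV$ is invertible and that $\E G_t^2\le ct^{2\gamma}$ with $\gamma<1$, and checked these conditions for nine families of processes. The main theorem of \cite{Luo} gives strong consistency when $t_n$ increases and $t_n\asymp n^\alpha$ with $\alpha>0$, by way of the bound
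\begin{equation}\label{old}
\E(\hat\mu_n-\mu)^2=O(t_n^{2\gamma-2}).
\end{equation}
It also gives a bivariate normal limit, in which $\hat\mu_n-\mu$ is normalized by the unevaluated quantity $\sqrt{I_n}$, and a Berry--Esseen bound for $\hat\sigma_n^2$.

Mishura, Ralchenko and Shklyar \cite{MRS1,MRS2} observed that $(\hat\mu_n)$ has independent increments. They obtained strong consistency for every $t_n\uparrow\infty$, provided that $\E G_t^2=o(t^2)$. Recently Al-Harby, Mliki and Al-Ohali \cite{AMA} treated sums of sub-fractional Brownian motions on a regular grid. They recorded the exact joint law of the estimators, proved a bound of the form \eqref{old}, and left a matching lower bound as an open problem \cite[Remark 4.4]{AMA}.

The joint law of the estimators depends on the noise and on the observation times only through $I_n$, and $\E(\hat\mu_n-\mu)^2=\sigma^2/I_n$. The problem that remains is therefore to evaluate $I_n$. For stationary increments and a regular grid this is the classical problem of the best linear estimator of a mean; see Adenstedt \cite{Ad} and the survey \cite{Gi}. For continuous observation, see \cite{NVV} for fractional Brownian motion and \cite{Mi} for a sum of two of them. In general the other eight families of \cite{Luo} do not have stationary increments, but they are all self-similar. We evaluate $I_n$ under the following two hypotheses.

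\begin{hyp}\label{H1}
$R$ is continuous on $(0,\infty)^2$, and there is $\gamma\in(0,1)$ such that $R(cs,ct)=c^{2\gamma}R(s,t)$ for all $c,s,t>0$.
\end{hyp}

The Lamperti transform $e^{-\gamma x}G_{e^x}$ is then stationary. By Bochner's theorem there is a finite symmetric measure $m$ with
\begin{equation}\label{spec}
R(s,t)=\frac{(st)^\gamma}{2\pi}\int_\R (s/t)^{iu}\,m(\mathrm{d}u).
\end{equation}
Let $f$ be the density of the absolutely continuous part of $m$.

\begin{hyp}\label{H2}
One of the following holds, and defines the exponent $p\in(0,\infty]$ of $G$.
\begin{enumerate}
\item[(a)] $\displaystyle\int_\R\frac{\log f(u)}{1+u^2}\dif u>-\infty$. In this case $p=\infty$.
\item[(b)] $m$ is absolutely continuous, and there are $p,C\in(0,\infty)$ such that
\[
\bigl|\log f(u)+\pi|u|/p\bigr|\le C\log(2+|u|),\qquad u\in\R .
\]
\end{enumerate}
\end{hyp}

Throughout the paper $b=1-\gamma$. With the convention $1/\infty=0$, define
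\begin{equation}\label{v}
v=\frac{2b\,\Gamma(\frac12+\frac bp)^2}{\pi\,4^{b/p}}
\exp\left(\frac b\pi\int_\R\frac{\log\bigl(f(u)\cosh(\pi u/p)\bigr)}{b^2+u^2}\dif u\right)\in(0,\infty).
\end{equation}
Theorem \ref{T1} shows that the nine families satisfy both hypotheses. Theorem \ref{T2} is the main result.

\begin{thm}\label{T1}
Let $R$ be a covariance function given by one of the formulas below. In \textup{(1)}, \textup{(8)} and \textup{(9)} we assume $H>0$, $0<K<2$ and $\gamma=HK<1$. In the other cases $\gamma=H\in(0,1)$.
\begin{enumerate}
\item $\Gamma(-K)\bigl[(s^{2H}+t^{2H})^K-s^{2HK}-t^{2HK}\bigr]$, $K\ne1$;
\item $\frac12\bigl[s^{2H}+t^{2H}-|t-s|^{2H}\bigr]$;
\item $(s+t)^{2H}-|t-s|^{2H}$;
\item $s^{2H}+t^{2H}-\frac12\bigl[(s+t)^{2H}+|t-s|^{2H}\bigr]$;
\item $(s+t)^{2H}-\max(s,t)^{2H}$, $H<\frac12$;
\item $\max(s,t)^{2H}-|t-s|^{2H}$, $H<\frac12$;
\item $\frac12\bigl[s^{2H}+t^{2H}-K(s+t)^{2H}-(1-K)|t-s|^{2H}\bigr]$, $H<\frac12$, $0<K<1$;
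\item $2^{-K}\bigl[(s^{2H}+t^{2H})^K-|t-s|^{2HK}\bigr]$;
\item $(s^{2H}+t^{2H})^K-\frac12\bigl[(s+t)^{2HK}+|t-s|^{2HK}\bigr]$.
\end{enumerate}
Then Hypotheses \ref{H1} and \ref{H2} hold, with $p=2H$ in case \textup{(1)} and $p=\infty$ in cases \textup{(2)--(9)}. The density $f$ is given by \eqref{dens} and \eqref{decomp}. With $c_H=\Gamma(1+2H)\sin\pi H$, the values of $v$ in the first four cases are
\begin{align*}
v_1&=4Hb\,2^{-b/H}\,\Gamma\bigl(1-K+\tfrac1{2H}\bigr)^2, &
v_2&=2b\,c_H\,\Gamma(2b)^2/\Gamma(b+\tfrac12)^2,\\
v_3&=2b\,c_H\,4^b\,\Gamma(b)^2/\pi, &
v_4&=b\,c_H\,4^b\,\Gamma(b+\tfrac12)^2 .
\end{align*}
\end{thm}

\begin{remark}
Family (1) is the process of Lei and Nualart \cite{LN} at time $t^{2H}$. For $K<1$ our normalization differs from that of \cite{Luo} by a constant factor; multiplying $R$ by a constant multiplies $v$ by the same constant. Formulas (8) and (9) need not be covariances in the whole stated range (see \cite{LV} for (8)), and the theorem applies whenever they are. The constant $v_2$ is the known one \cite{Ad,NVV}.
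\end{remark}

The size of a design will be measured by
\[
\tau_n=\Bigl(\sum_{k=1}^n t_k^p\Bigr)^{1/p}\quad(p<\infty),\qquad\qquad
\tau_n=\max_{k\le n}t_k\quad(p=\infty).
\]
Let $\Delta_n$ be the largest gap between neighbouring points of $\{0,t_1,\dots,t_n\}$.

\begin{thm}\label{T2}
Assume Hypotheses \ref{H1} and \ref{H2}. Then $\bV$ is invertible, and the following statements hold.
\begin{enumerate}
\item There are $c,C\in(0,\infty)$, depending only on $R$, such that for every $n$ and every design
\begin{equation}\label{twosided}
c\,\sigma^2\tau_n^{-2b}\le\E(\hat\mu_n-\mu)^2\le C\sigma^2\tau_n^{-2b}.
\end{equation}
The estimator $\hat\sigma_n^2$ is always strongly consistent. The estimator $\hat\mu_n$ is strongly consistent if and only if $\tau_n\to\infty$. If $\tau_n$ is bounded, no estimator of $\mu$ is consistent.

\item If $\Delta_n/\tau_n\to0$, then
\begin{equation}\label{exact}
\E(\hat\mu_n-\mu)^2\sim v\,\sigma^2\tau_n^{-2b}
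\end{equation}
and
\[
\begin{bmatrix}\tau_n^b(\hat\mu_n-\mu)\\ \sqrt n\,(\hat\sigma_n^2-\sigma^2)\end{bmatrix}
\xrightarrow{\ law\ }N_2\left(\mathbf 0,\begin{bmatrix}v\sigma^2&0\\0&2\sigma^4\end{bmatrix}\right).
\]
If in addition $\tau_n\to\infty$, then
\[
\limsup_{n\to\infty}\frac{\tau_n^b\,|\hat\mu_n-\mu|}{\sqrt{2\log\log\tau_n}}=\sigma\sqrt v\qquad\text{a.s.}
\]

\item If $p=\infty$, then $v\sigma^2T^{-2b}$ is the infimum of $\E(\hat\mu_n-\mu)^2$ over all finite designs in $(0,T]$. Suppose that $G$ belongs to one of the families \textup{(2)--(9)} and is not a multiple of Brownian motion, and that $t_n\uparrow\infty$. Then \eqref{exact} holds if and only if $t_{n+1}/t_n\to1$.
\end{enumerate}
\end{thm}

When $p=\infty$, only the leading part of the noise has to be self-similar.

\begin{cor}\label{C1}
Let $G=G^0+G^1$ be a sum of independent centred Gaussian processes. Suppose that $G^0$ satisfies Hypotheses \ref{H1} and \ref{H2}\textup{(a)}, with index $\gamma$ and constant $v$, and that $\E(G_t^1)^2=o(t^{2\gamma})$ as $t\to\infty$. Put $\tau_n=\max_{k\le n}t_k$. Then $\E(\hat\mu_n-\mu)^2\ge v\sigma^2\tau_n^{-2b}$ for every design. If $\tau_n\to\infty$ and $\Delta_n/\tau_n\to0$, all conclusions of Theorem \ref{T2}\textup{(2)} hold.
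\end{cor}

\begin{remark}\label{R2}
(a) For family (1) and $t_n\asymp n^\alpha$ with $\alpha>0$, the mean square error has order $t_n^{-2b}n^{-b/H}$. Thus \eqref{old} is too large by the factor $n^{b/H}$. For example, if $H=\frac12$ and $t_k=k$, then \eqref{old} gives $O(n^{K-2})$, whereas
\[
\E(\hat\mu_n-\mu)^2\sim\sigma^2(2-K)\Gamma(2-K)^2\,n^{2K-4}.
\]
For this family, consistency is equivalent to $\sum_kt_k^{2H}=\infty$. It holds for every increasing sequence, bounded or not, and it holds for $t_k=k^{-\alpha}$ exactly when $\alpha\le1/(2H)$.

(b) Under Hypothesis \ref{H1}, with $\bV$ invertible, condition \ref{H2}(a) is necessary as well as sufficient for \eqref{old} to have the right order on the grid $t_k=k$. See Remark \ref{R3}.

(c) Let $G$ be a finite sum of independent sub-fractional Brownian motions with distinct indices, the largest being $H$, and let $t_k=kh$. By Corollary \ref{C1}, the variance of $\hat\mu_n$ is at least $v_4\sigma^2(nh)^{2H-2}$ and is asymptotic to this quantity. This solves the problem in \cite[Remark 4.4]{AMA}.

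(d) We claim nothing new about $\hat\sigma_n^2$ alone. Since $n\hat\sigma_n^2/\sigma^2$ has the law $\chi^2_{n-1}$, the Berry--Esseen part of \cite{Luo} does not depend on the noise. The classical Edgeworth expansion shows that the Kolmogorov distance considered there is asymptotic to $1/(3\sqrt{\pi n})$.
\end{remark}

Several ideas come from earlier work. Nuzman and Poor \cite{NP1,NP2} used the Lamperti transform and spectral factorization for linear problems about self-similar processes. In that framework the constant for $p=\infty$ is an application of the theorem of Szeg\H{o}, Kolmogorov and Krein. That a trend can be recovered from a bounded interval when the noise is very smooth is known in other settings; see Dette and Zhigljavsky \cite{DZ}.

Most of our work concerns $p<\infty$, where the Szeg\H{o} integral diverges. Here the problem is a weighted version of the asymptotic M\"untz--Sz\'asz theorems of Agler and McCarthy \cite{AM}, who describe limits of spans of monomials in unweighted $L^2$ through inner functions. Our weight acts on the Mellin transform and need not be bounded above or below. We handle it by a restricted range inequality for exponential sums, analogous to those for weighted polynomials \cite{MS}.

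Section \ref{S2} collects the tools. Section \ref{S3} proves Theorem \ref{T1}, and Section \ref{S4} proves Theorem \ref{T2} and Corollary \ref{C1}.

\section{Preliminary}\label{S2}

\subsection{Spectral densities}
We use the Mellin transform in the form
\[
\M\phi(z)=\int_0^\infty\phi(\theta)\theta^{z-1/2}\dif\theta,\qquad
\int_0^\infty\phi\,\overline{\psi}\dif\theta=\frac1{2\pi}\int_\R\M\phi(iu)\overline{\M\psi(iu)}\dif u .
\]
The second formula is Plancherel's identity. Recall that $|\Gamma(\frac12+iu)|^2=\pi/\cosh\pi u$, and that $|\Gamma(a+iu)|^2\sim2\pi|u|^{2a-1}e^{-\pi|u|}$ as $|u|\to\infty$.

For $\gamma\in(0,1)$ and $q>\gamma$, consider the kernels
\[
F=s^{2\gamma}+t^{2\gamma}-|t-s|^{2\gamma},\qquad
M=\min(s,t)^{2\gamma},\qquad
L_q=s^{2\gamma}+t^{2\gamma}-(s^q+t^q)^{2\gamma/q}.
\]
Each has a representation \eqref{spec} with an integrable, possibly negative, density. With $r=2\gamma/q$, these densities are
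\begin{equation}\label{dens}
\begin{aligned}
f_F(u)&=\frac2\pi\,\Gamma(1+2\gamma)\sin(\pi\gamma)\cosh(\pi u)\,|\Gamma(-\gamma+iu)|^2,\\
f_M(u)&=\frac{2\gamma}{\gamma^2+u^2},\qquad
f_{L_q}(u)=\frac{\Gamma(1+r)\sin\pi r}{\pi q}\,\Bigl|\Gamma\Bigl(\frac{-\gamma+iu}{q}\Bigr)\Bigr|^2 .
\end{aligned}
\end{equation}
The first is the formula of \cite[Section 4.4]{LV}, rewritten by the reflection formula. The second is the Fourier transform of $e^{-\gamma|x|}$. The third is trivial for $r=1$. For $r\ne1$ we follow \cite[Section 4.3]{LV}. The Mellin transform of $(1-e^{-\theta t})\theta^{-(1+r)/2}$ at $iu$ is $-\Gamma(-\frac r2+iu)t^{r/2-iu}$, so
\begin{align*}
-\Gamma(-r)\bigl[s^r+t^r-(s+t)^r\bigr]
&=\int_0^\infty(1-e^{-\theta s})(1-e^{-\theta t})\theta^{-1-r}\dif\theta\\
&=\frac{(st)^{r/2}}{2\pi}\int_\R(s/t)^{iu}\,|\Gamma(-\tfrac r2+iu)|^2\dif u .
\end{align*}
Now replace $s,t$ by $s^q,t^q$ and use $-1/\Gamma(-r)=\Gamma(1+r)\sin(\pi r)/\pi$.

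\subsection{Dirichlet polynomials and Szeg\H{o}'s theorem}
For a function $P$ on the imaginary axis, put
\[
\|P\|_m^2=\frac1{2\pi}\int_\R|P(iu)|^2\,m(\mathrm{d}u).
\]
When the measure has a density $g$, we write $\|\cdot\|_g$ for this norm and $\langle\cdot,\cdot\rangle_g$ for the inner product.

Given complex numbers $w_k$, let $P(z)=\sum_kw_kt_k^{\gamma}t_k^z$. By \eqref{spec},
\[
\E\Bigl|\sum_kw_kG_{t_k}\Bigr|^2=\|P\|_m^2,\qquad \sum_kw_kt_k=P(b).
\]
If some $w_k\ne0$, the zeros of $P$ are isolated. Under Hypothesis \ref{H2} we have $f>0$ a.e., so $\bV$ is invertible. The Cauchy--Schwarz inequality gives
\begin{equation}\label{var}
\frac1{I_n}=\min_{w}\frac{\E|\sum_kw_kG_{t_k}|^2}{|\sum_kw_kt_k|^2}
=\tau_n^{-2b}\min\Bigl\{\frac{\|P\|_m^2}{|P(b)|^2}:P\in\operatorname{span}\{(t_k/\tau_n)^z:k\le n\}\Bigr\}.
\end{equation}
Quotients with zero denominator are always omitted.

For $a>0$, define
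\[
\omega_a(\mathrm{d}u)=\frac{a\dif u}{\pi(a^2+u^2)},\qquad
S_a(g)=2a\exp\int_\R\log g\dif\omega_a .
\]
If $\Theta$ is holomorphic and zero-free near $\{\re z\ge0\}$, and $\log|\Theta(z)|=O(\log(2+|z|))$ on this half-plane, then Poisson's formula reads
\begin{equation}\label{poisson}
\int_\R\log|\Theta(iu)|\,\omega_a(\mathrm{d}u)=\log|\Theta(a)| .
\end{equation}

The theorem of Szeg\H{o}, Kolmogorov and Krein \cite[Chapter 4]{Ho} concerns a finite measure $\nu$ on the unit circle, whose absolutely continuous part has density $\nu'$ with respect to normalized arc length. It states that the infimum of $\int|Q|^2\dif\nu$ over polynomials with $Q(0)=1$ is the exponential of the mean of $\log\nu'$. We need two half-plane versions. The first is classical. The second concerns weights such that, for some integer $N\ge1$,
\begin{equation}\label{weight}
C^{-1}(1+u^2)^{-N}\le g(u)\le C(1+u^2)^N,\qquad u\in\R .
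\end{equation}

\begin{lem}\label{szego}
Let $a>0$ and $\mathcal P=\operatorname{span}\{t^z:0<t\le1\}$.
\begin{enumerate}
\item[(i)] For every finite measure $m$ whose absolutely continuous part has density $f$,
\[
\inf_{P\in\mathcal P}\|P\|_m^2/|P(a)|^2=S_a(f).
\]
\item[(ii)] If $g$ satisfies \eqref{weight} and $A>0$, then
\[
\inf_{\phi\in C_c^\infty(0,A)}\|\M\phi\|_g^2/|\M\phi(a)|^2=A^{-2a}S_a(g).
\]
The infimum is unchanged if $\phi$ ranges over the smooth functions on $[0,\infty)$ with compact support in $[0,A)$.
\end{enumerate}
\end{lem}

\begin{proof}
Say that a class $\mathcal A$ approximates a class $\mathcal B$ if each member of $\mathcal B$ is the pointwise limit on $\{\re z\ge0\}$ of a uniformly bounded sequence in $\mathcal A$. By dominated convergence, two classes that approximate each other give the same infimum in (i).

(i) Let $\zeta=(z-a)/(z+a)$. A polynomial in $\zeta$ is the Laplace transform of a finite complex measure on $[0,\infty)$. Taking Riemann sums, we see that $\mathcal P$ approximates these polynomials. Conversely, a member of $\mathcal P$ is a bounded holomorphic function of $\zeta$ in the unit disc, continuous up to the boundary except possibly at $1$. It is approximated by Taylor polynomials of its dilates.

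The map $u\mapsto\zeta(iu)$ carries $\omega_a$ to normalized arc length. It carries $m/(2\pi)$ to a measure with $\nu'=f(u)(a^2+u^2)/(2a)$. Since $\int\log(a^2+u^2)\,\omega_a(\mathrm{d}u)=2\log(2a)$ by \eqref{poisson}, the quoted theorem gives (i).

(ii) By scaling we may take $A=1$. After the substitution $\theta=e^{-y}$, the functions $\M\phi$ are the Laplace transforms of the functions $\psi\in C_c^\infty(0,\infty)$. With $l=N+1$, the product $(1+z)^l\M\phi(z)$ is the Laplace transform of $(1+\partial_y)^l\psi$. The latter functions are dense in $L^1(0,\infty)$: a bounded function $h$ that annihilates them satisfies $(1-\partial_y)^lh=0$, so it is $e^y$ times a polynomial and must vanish. Hence $\{(1+z)^l\M\phi\}$ and $\mathcal P$ approximate each other. Apply (i) to the integrable weight $g(u)(1+u^2)^{-l}$, for which $S_a$ equals $(1+a)^{-2l}S_a(g)$. This proves the formula.

For the last assertion, note that $\M(\theta\phi')(z)=-(z+\frac12)\M\phi(z)$. By \eqref{weight} and Plancherel's identity,
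\begin{equation}\label{sob}
\|\M\phi\|_g\le C\sum_{j=0}^N\|\theta^j\phi^{(j)}\|_{L^2(0,\infty)}
\end{equation}
whenever $\phi$ is smooth on $[0,\infty)$ and decays exponentially together with its derivatives. Let $\eta$ be smooth, compactly supported and equal to $1$ near $0$. For the function $\phi(\theta)\eta(\theta/\varepsilon)$, both the right side of \eqref{sob} and the Mellin transform at $a$ are $O(\varepsilon^{1/2})$. Subtract this function from $\phi$ and let $\varepsilon\to0$.
\end{proof}

\section{Proof of Theorem \ref{T1}}\label{S3}

Hypothesis \ref{H1} is evident in all cases. The nine covariances are
\begin{equation}\label{decomp}
\begin{array}{lll}
(1)\ -\Gamma(-K)L_{2H}, & (2)\ \frac12F, & (3)\ F-L_1,\\[3pt]
(4)\ \frac12(F+L_1), & (5)\ M-L_1, & (6)\ F-M,\\[3pt]
(7)\ \frac12\bigl((1-K)F+KL_1\bigr),\quad & (8)\ 2^{-K}(F-L_{2H}),\quad & (9)\ \frac12(F+L_1)-L_{2H}.
\end{array}
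\end{equation}
By uniqueness of the Fourier transform, $m$ is absolutely continuous and $f$ is the corresponding combination of the densities \eqref{dens}.

\smallskip\noindent\textbf{Family (1).}
Put $p=2H$. Then $f(u)=p^{-1}|\Gamma(-K/2+iu/p)|^2$ is positive and continuous, and Stirling's formula gives Hypothesis \ref{H2}(b). Moreover
\[
f(pu)\cosh\pi u=\frac\pi p\,|\Theta(iu)|^2,\qquad
\Theta(z)=\frac{\Gamma(1-K/2+z)}{(K/2+z)\,\Gamma(1/2+z)} .
\]
By Stirling's formula, \eqref{poisson} applies to $\Theta$. With $a=b/p$, definition \eqref{v} becomes
\[
v=2a\,4^{-a}\,\Gamma(\tfrac12+a)^2\,\Theta(a)^2 .
\]
Since $K/2+a=1/(2H)$, this equals $v_1$.

\smallskip\noindent\textbf{Families (2)--(9).}
The densities $f_{L_q}$ decay exponentially, and $f_F(u)$ is asymptotic to a positive multiple of $|u|^{-1-2\gamma}$. If $\gamma=\frac12$, then $F=2M$. Consequently one of the following holds as $|u|\to\infty$, for some $c,\varepsilon>0$:
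\begin{align}
&\gamma\ne\tfrac12\quad\text{and}\quad f(u)\sim c|u|^{-1-2\gamma},\label{caseA}\\
&f(u)=\frac{c}{\gamma^2+u^2}\bigl(1+O(e^{-\varepsilon|u|})\bigr).\label{caseB}
\end{align}
Indeed, \eqref{caseB} holds for family (5) and whenever $\gamma=\frac12$. In all other cases \eqref{caseA} holds; for family (6) this uses $\gamma<\frac12$.

The function $f$ is nonnegative and real analytic on $\R$, and it is positive for large $|u|$. It therefore has finitely many zeros, each of finite order, and $\log f$ is locally integrable. Together with \eqref{caseA} or \eqref{caseB}, this gives Hypothesis \ref{H2}(a).

\smallskip\noindent\textbf{The constants $v_2$, $v_3$, $v_4$.}
In these three cases
\[
f(u)=\frac{d\,c_H}{\pi}\,(\cosh\pi u+\cos\pi\nu)\,|\Gamma(-H+iu)|^2,
\]
with $(d,\nu)=(1,\frac12)$, $(2,1-H)$ and $(1,H)$ respectively. The reflection formula gives
\[
\cosh\pi u+\cos\pi\nu=2\pi^2\,\bigl|\Gamma(\tfrac{1+\nu+iu}2)\,\Gamma(\tfrac{1-\nu+iu}2)\bigr|^{-2}.
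\]
Hence $f(u)=|\Theta(iu)|^2$, where
\[
\Theta(z)=\sqrt{2\pi d\,c_H}\;\frac{2^{-z}\,\Gamma(b+z)}{(H+z)\,\Gamma(\frac{1+\nu+z}2)\,\Gamma(\frac{1-\nu+z}2)} .
\]
By Stirling's formula, the factor $2^{-z}$ cancels the exponential growth of the Gamma quotient, so \eqref{poisson} applies. Thus $v=S_b(f)=2b\,\Theta(b)^2$. We have $H+b=1$, and at $z=b$ the product of the two Gamma factors in the denominator is, in the three cases,
\[
2^{1/2-b}\sqrt\pi\,\Gamma(b+\tfrac12),\qquad \sqrt\pi\,\Gamma(b+\tfrac12),\qquad \Gamma(b).
\]
The duplication formula $\sqrt\pi\,\Gamma(2b)=2^{2b-1}\Gamma(b)\Gamma(b+\frac12)$ now gives $v_2$, $v_3$ and $v_4$. \qed

\section{Proof of Theorem \ref{T2}}\label{S4}

The first lemma reduces the statistical assertions to estimates of $I_n$. Its content is standard (compare \cite{MRS1,MRS2,AMA}), and we include the short proof.

\begin{lem}\label{law}
Let $G$ be any centred Gaussian process for which $\bV$ is invertible for all $n$.
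\begin{enumerate}
\item[(i)] $\hat\mu_n\sim N(\mu,\sigma^2/I_n)$ and $n\hat\sigma_n^2/\sigma^2\sim\chi^2_{n-1}$ are independent, and $\hat\sigma_n^2\to\sigma^2$ a.s.
\item[(ii)] $I_n$ is nondecreasing. If $I_n\to\infty$, then $\hat\mu_n\to\mu$ a.s. Otherwise no estimator of $\mu$ is consistent.
\item[(iii)] If $I_n\to\infty$ and $I_{n+1}/I_n\to1$, then $\limsup_n\sqrt{I_n}\,|\hat\mu_n-\mu|/\sqrt{2\log\log I_n}=\sigma$ a.s.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\mathbf G=(G_{t_1},\dots,G_{t_n})'$. The vector $\bV^{-1/2}\mathbf G$ is standard normal. Its coordinate along the unit vector $\bV^{-1/2}\bt/\sqrt{I_n}$ is $\sqrt{I_n}(\hat\mu_n-\mu)/\sigma$, and the squared length of the orthogonal component is $n\hat\sigma_n^2/\sigma^2$. This gives the joint law. Since $\E(\hat\sigma_n^2-\sigma^2)^4=O(n^{-2})$, the Borel--Cantelli lemma completes (i).

Put $Z_n=\bt'\bV^{-1}\mathbf G=I_n(\hat\mu_n-\mu)/\sigma$. Then $\E Z_nG_{t_k}=t_k$ for $k\le n$, so $\E Z_nZ_j=I_j$ for $j\le n$. Hence $I_n$ is nondecreasing, and $(Z_n)$ has the law of $(W_{I_n})$ for a Brownian motion $W$. If $I_n\to\infty$, then $Z_n/I_n\to0$ a.s.

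The likelihood ratio of the drifts $\mu+\sigma$ and $\mu$ has second moment $e^{I_n}$ under $\mathbb P_\mu$. Therefore $\mathbb P_{\mu+\sigma}(A)^2\le e^{I_n}\mathbb P_\mu(A)$ for every event $A$ determined by $\bX$. If $I_n$ is bounded, the choice $A=\{|\tilde\mu_n-\mu|>\sigma/2\}$ shows that no estimator $\tilde\mu_n$ is consistent at both drifts. This proves (ii).

The upper bound in (iii) follows from the law of the iterated logarithm for $W$. For the lower bound, fix $q>1$ and choose $n_j$ with $I_{n_j}\sim q^j$. The increments $Z_{n_j}-Z_{n_{j-1}}$ are independent, with variances asymptotic to $(1-1/q)I_{n_j}$. The second Borel--Cantelli lemma and the upper bound show that the upper limit is at least $\sigma(\sqrt{1-1/q}-q^{-1/2})$. Let $q\to\infty$.
\end{proof}

The next three lemmas deal with finite $p$. Fix $a>0$ and a weight $g$ satisfying \eqref{weight}. Constants may depend on $a$ and $g$. Let $\bx=(x_1,\dots,x_n)$ be any finite family of distinct positive numbers with $\sum_kx_k=1$, and put
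\[
x^*=\max_kx_k,\qquad
\mathcal E(\bx)=\operatorname{span}\{e^{-\theta/x_k}:k\le n\},\qquad
J(\bx)=\max_{\phi\in\mathcal E(\bx)}\frac{|\M\phi(a)|^2}{\|\M\phi\|_g^2}.
\]
We shall show that for small $x^*$ this extremal problem is asymptotically the same as the one for functions supported in $[0,2]$. For $\re s>0$, let
\[
e_s(z)=\Gamma(\tfrac12+z)\,s^{-1/2-z}
\]
be the Mellin transform of $\theta\mapsto e^{-s\theta}$.

\begin{lem}\label{kernel}
If $\re s\ge1$, then $\|e_s\|_g+\|e_s\|_{1/g}\le C|s|^N$.
\end{lem}

\begin{proof}
We have $\pi/2-|\arg s|\ge\cos(\arg s)\ge1/|s|$. Hence
\[
|e_s(iu)|^2=\frac{\pi e^{2u\arg s}}{|s|\cosh\pi u}\le\frac{2\pi}{|s|}\,e^{-2|u|/|s|}.
\]
Multiply by $C(1+u^2)^N$ and integrate.
\end{proof}

\begin{lem}[Restricted range inequality]\label{range}
Let $0<\delta\le1$ and $\frac12\le\lambda<1/x^*$, and put
\[
\kappa=\frac{(1+\delta^2)(1+x^*)}{(1-\lambda x^*)^2}.
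\]
For all $\phi\in\mathcal E(\bx)$, $0\le j\le N$ and $\theta\ge2\kappa+\delta$,
\[
|\phi^{(j)}(\theta)|\le C_\delta\,e^{2\kappa}\lambda^{2N}e^{-\lambda(\theta-2\kappa)}\,\|\M\phi\|_g ,
\]
where $C_\delta$ depends only on $\delta$ and $g$.
\end{lem}

\begin{proof}
Let $\phi=\sum_kc_ke^{-\theta/x_k}$ with $\|\M\phi\|_g=1$. Its Laplace transform is the rational function $\Phi(s)=\sum_kc_k/(s+1/x_k)$. On the line $\re s=1$ we have $2-s=\bar s$. There Plancherel's identity, the Cauchy--Schwarz inequality and Lemma \ref{kernel} give
\[
|\Phi(s)|\le\|e_{\bar s}\|_{1/g}\le C|2-s|^N .
\]
The product
\[
B(s)=\prod_{k=1}^n\frac{1+x_ks}{1+x_k(2-s)}
\]
has modulus $1$ on this line. The rational function $\Phi(s)B(s)(2-s)^{-N}$ has no pole in $\{\re s\le1\}$ and vanishes at infinity. By the maximum principle,
\begin{equation}\label{maxp}
|\Phi(s)|\le C|2-s|^N/|B(s)|,\qquad\re s\le1 .
\end{equation}

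Consider the contour $\mathcal C$ given by $s=-\rho+iy$, where $\rho=\lambda+\delta|y|$ and $y$ increases through $\R$. For $s\in\mathcal C$ and $0<x\le x^*$,
\begin{gather*}
|1+x(2-s)|^2-|1+xs|^2=4x(1+x)(1+\rho),\\
|1+xs|^2=(1-\lambda x-\delta x|y|)^2+x^2y^2\ge\frac{(1-\lambda x)^2}{1+\delta^2}.
\end{gather*}
Using $\log(1+w)\le w$ and $\sum_kx_k=1$, we obtain
\begin{equation}\label{blaschke}
\log\frac1{|B(s)|}\le\sum_{k=1}^n\frac{2x_k(1+x_k)(1+\rho)}{|1+x_ks|^2}\le2\kappa(1+\rho),\qquad s\in\mathcal C .
\end{equation}

All the poles $-1/x_k$ lie to the left of $\mathcal C$, and $e^{s\theta}$ decays exponentially in that region. By the residue theorem,
\[
\phi^{(j)}(\theta)=\frac1{2\pi i}\int_{\mathcal C}s^je^{s\theta}\Phi(s)\dif s .
\]
On $\mathcal C$ both $|s|$ and $|2-s|$ are at most $5\lambda(1+|y|)$. Since $\theta-2\kappa\ge\delta$, estimates \eqref{maxp} and \eqref{blaschke} give
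\[
|\phi^{(j)}(\theta)|\le Ce^{2\kappa}\lambda^{2N}e^{-\lambda(\theta-2\kappa)}\int_\R(1+|y|)^{2N}e^{-\delta^2|y|}\dif y . \qedhere
\]
\end{proof}

\begin{lem}\label{muntz}
There are $c,C\in(0,\infty)$ such that $c\le J(\bx)\le C$ for all $\bx$. Moreover,
\[
J(\bx)\longrightarrow\frac{4^a}{S_a(g)}\qquad\text{as }x^*\to0 .
\]
\end{lem}

\begin{proof}
\emph{Upper bounds.} Let $\phi\in\mathcal E(\bx)$ with $\|\M\phi\|_g=1$, and let $\chi$ be smooth with compact support in $[0,A)$. Put
\[
\eta=\|\M((1-\chi)\phi)\|_g+|\M((1-\chi)\phi)(a)| .
\]
Lemma \ref{szego}(ii), applied to $\chi\phi$, yields
\begin{equation}\label{cut}
|\M\phi(a)|\le A^aS_a(g)^{-1/2}(1+\eta)+\eta .
\end{equation}

First take $\lambda=\frac12$ and $\delta=1$ in Lemma \ref{range}. Then $\kappa\le16$, so $|\phi^{(j)}(\theta)|\le Ce^{-\theta/2}$ for $\theta\ge33$ and $j\le N$. Fix $\chi$ equal to $1$ on $[0,33]$, with $A=34$. By \eqref{sob}, $\eta$ is bounded independently of $\bx$ and $\phi$. Hence $J(\bx)\le C$.

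Next fix $\delta\in(0,1]$, let $x^*\to0$, and take $\lambda=(x^*)^{-1/2}$. Then $\lambda\to\infty$ and $\kappa\to1+\delta^2$, so eventually $2\kappa\le2+3\delta$. Lemma \ref{range} gives
\[
|\phi^{(j)}(\theta)|\le C_\delta\lambda^{2N}e^{-\lambda(\theta-2-3\delta)},\qquad\theta\ge2+4\delta,\quad j\le N .
\]
Fix $\chi$ equal to $1$ on $[0,2+4\delta]$, with $A=2+5\delta$. By \eqref{sob}, $\eta\to0$ uniformly in $\phi$. Using \eqref{cut} and then letting $\delta\to0$, we get $\limsup_{x^*\to0}J(\bx)\le4^a/S_a(g)$.

\smallskip
\emph{Lower bounds.} Take a sequence of families $\bx^{(l)}$ with $x^*\to0$, along which $J$ converges to a limit $J_\infty$. By the Riesz representation theorem there are $h_l\in\M\mathcal E(\bx^{(l)})$ such that
\[
\|h_l\|_g^2=J(\bx^{(l)}),\qquad
\langle\M\phi,h_l\rangle_g=\M\phi(a)\quad\text{for all }\phi\in\mathcal E(\bx^{(l)}).
\]
Along a subsequence, $h_l$ converges weakly in the weighted $L^2$ space to some $h$ with $\|h\|_g^2\le J_\infty$. Define
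\[
D_l(s)=\langle e_s,h_l\rangle_g-e_s(a),\qquad D(s)=\langle e_s,h\rangle_g-e_s(a).
\]
These functions are holomorphic for $\re s>0$, because $e_s(iu)$ decays exponentially in $u$, locally uniformly in $s$. Also $D_l\to D$ pointwise.

By Lemma \ref{kernel}, $|D_l(s)|\le C|s|^N$ for $\re s\ge1$, with $C$ independent of $l$. The function $D_l$ vanishes at the points $1/x_k^{(l)}$, which exceed $1$ for large $l$. Divide $D_l(s)s^{-N}$ by the finite Blaschke product of the half-plane $\{\re s>1\}$ with these zeros. The maximum principle for bounded holomorphic functions gives
\[
|D_l(s)|\le C|s|^N\prod_k\left|\frac{1-x_k^{(l)}s}{1+x_k^{(l)}(s-2)}\right|,\qquad\re s\ge1 .
\]
Since $\sum_kx_k^{(l)}=1$ and $x^*\to0$, the product tends to $|e^{2-2s}|$ for each fixed $s$. Therefore
\begin{equation}\label{decay}
|D(s)|\le C|s|^Ne^{-2\re s},\qquad\re s\ge1 .
\end{equation}

Now let $\phi\in C_c^\infty(0,2)$, with support in $(0,2-\varepsilon)$, and put $\check\phi(s)=\int\phi(\theta)e^{s\theta}\dif\theta$. Integration by parts gives
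\[
|\check\phi(s)|\le C_\phi|s|^{-N-2}e^{(2-\varepsilon)\re s},\qquad\re s\ge1 .
\]
For $\xi\ge1$, Fourier inversion gives $\phi(\theta)=\frac1{2\pi}\int_\R\check\phi(\xi+iy)e^{-(\xi+iy)\theta}\dif y$. Hence
\[
\M\phi(z)=\frac1{2\pi}\int_\R\check\phi(\xi+iy)\,e_{\xi+iy}(z)\dif y,\qquad\re z\ge0 .
\]
Lemma \ref{kernel} allows us to take the inner product with $h$ under the integral sign. By \eqref{decay},
\[
\langle\M\phi,h\rangle_g-\M\phi(a)=\frac1{2\pi}\int_\R\check\phi(\xi+iy)D(\xi+iy)\dif y=O(e^{-\varepsilon\xi}).
\]
The left side does not depend on $\xi$, so it is zero. Thus $|\M\phi(a)|^2\le J_\infty\|\M\phi\|_g^2$ for all $\phi\in C_c^\infty(0,2)$. Lemma \ref{szego}(ii) with $A=2$ gives $J_\infty\ge4^a/S_a(g)$. This proves the limit.

In particular, $J(\bx)$ is bounded below when $x^*$ is small. For the remaining families, the choice $\phi=e^{-\theta/x^*}$ gives $J(\bx)\ge c(x^*)^{2a}$, which is also bounded below.
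\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}(1)}]
Invertibility of $\bV$ was shown in Section \ref{S2}. Suppose first that $p=\infty$, so that $v=S_b(f)$. All the numbers $t_k/\tau_n$ lie in $(0,1]$, and one of them equals $1$. By \eqref{var}, Lemma \ref{szego}(i) and the choice $P=1$,
\begin{equation}\label{pinf}
v\le\tau_n^{2b}/I_n\le R(1,1).
\end{equation}

Suppose now that $p<\infty$. Set
\[
x_k=(t_k/\tau_n)^p,\qquad a=b/p,\qquad g(u)=\frac p\pi f(pu)\cosh\pi u .
\]
Then $\sum_kx_k=1$, and Hypothesis \ref{H2}(b) gives \eqref{weight}. To $P(z)=\sum_kc_k(t_k/\tau_n)^z$ associate $\phi(\theta)=\sum_kc_kx_k^{-1/2}e^{-\theta/x_k}$. This is a bijection onto $\mathcal E(\bx)$, and $\M\phi(z)=\Gamma(\frac12+z)P(pz)$. Consequently
\[
\|\M\phi\|_g=\|P\|_f,\qquad \M\phi(a)=\Gamma(\tfrac12+a)P(b).
\]
By \eqref{var},
\begin{equation}\label{pfin}
\tau_n^{2b}/I_n=\Gamma(\tfrac12+a)^2/J(\bx).
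\end{equation}
Lemma \ref{muntz} bounds the right side above and below.

Since $\E(\hat\mu_n-\mu)^2=\sigma^2/I_n$, we have proved \eqref{twosided} in both cases. The statements on consistency follow from Lemma \ref{law}(i) and (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}(2)}]
We show that $\Delta_n/\tau_n\to0$ implies
\begin{equation}\label{goal}
\tau_n^{2b}/I_n\to v\qquad\text{and}\qquad\tau_{n+1}/\tau_n\to1 .
\end{equation}
All the assertions then follow from Lemma \ref{law}(i), (iii) and the central limit theorem for $\chi^2_{n-1}$.

Let $p=\infty$ and $\varepsilon>0$. By Lemma \ref{szego}(i) there are $s_1,\dots,s_d\in(0,1]$ and coefficients $w_j$ such that
\[
\sum_jw_js_j=1,\qquad\E\Bigl|\sum_jw_jG_{s_j}\Bigr|^2<v+\varepsilon .
\]
Choose $s_{j,n}\in\{t_1,\dots,t_n\}$ with $|s_{j,n}-\tau_ns_j|\le\Delta_n$. Then $s_{j,n}/\tau_n\to s_j$. By self-similarity and continuity of $R$,
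\begin{equation}\label{nodes}
\sum_jw_js_{j,n}\sim\tau_n,\qquad
\E\Bigl|\sum_jw_jG_{s_{j,n}}\Bigr|^2\le(v+\varepsilon+o(1))\,\tau_n^{2\gamma}.
\end{equation}
By \eqref{var}, $\limsup_n\tau_n^{2b}/I_n\le v+\varepsilon$. With \eqref{pinf} this gives the first limit in \eqref{goal}. The second follows from $0\le\tau_{n+1}-\tau_n\le\Delta_{n+1}$.

Let $p<\infty$ and $T_n=\max_{k\le n}t_k$. The interval $[T_n/2,T_n]$ contains at least $T_n/(2\Delta_n)$ of the points $t_1,\dots,t_n$. Hence $\tau_n^p\ge(T_n/2)^{p+1}/\Delta_n$, that is,
\[
\Bigl(\frac{T_n}{2\tau_n}\Bigr)^{p+1}\le\frac{\Delta_n}{\tau_n}\to0 .
\]
So $x^*=(T_n/\tau_n)^p\to0$. By \eqref{pfin} and Lemma \ref{muntz},
\[
\frac{\tau_n^{2b}}{I_n}\to\frac{\Gamma(\frac12+a)^2}{4^a}\,S_a(g)
=\frac{\Gamma(\frac12+a)^2}{4^a}\cdot\frac{2b}\pi\exp\int_\R\log\bigl(f(u)\cosh(\pi u/p)\bigr)\,\omega_b(\mathrm{d}u)=v .
\]
Finally, $0\le1-(\tau_n/\tau_{n+1})^p\le(T_{n+1}/\tau_{n+1})^p\to0$.
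\end{proof}

\begin{remark}\label{R3}
Suppose that Hypothesis \ref{H1} holds and $\bV$ is invertible, but the integral in Hypothesis \ref{H2}(a) diverges. Then $S_b(f)=0$. For $t_k=k$, the argument leading to \eqref{nodes} applies with $0$ in place of $v$ and $n$ in place of $\tau_n$. It gives $\E(\hat\mu_n-\mu)^2=o(n^{-2b})$, as claimed in Remark \ref{R2}(b).
\end{remark}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}(3)}]
The first assertion follows from \eqref{var} and Lemma \ref{szego}(i). Now let $t_n\uparrow\infty$, so that $\tau_n=t_n$. If $t_{n+1}/t_n\to1$, then $\Delta_n/t_n\to0$, and part (2) gives \eqref{exact}.

Conversely, let $G$ belong to one of the families (2)--(9). Suppose that \eqref{exact} holds and that $t_{n-1}/t_n\le q<1$ along a subsequence. We show that $G$ is a multiple of Brownian motion. Along the subsequence, \eqref{var} provides $P_n\in\mathbb C+q^z\mathcal P$ with $P_n(b)=1$ and $\|P_n\|_f^2\to v$.

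Let $\mathcal H^2$ be the Hardy space of the right half-plane, with norm $\|h\|^2=\frac1{2\pi}\int|h(iu)|^2\dif u$ and reproducing kernel $1/(z+\bar w)$. By Hypothesis \ref{H2}(a) there is an outer function $\Theta\in\mathcal H^2$ (see \cite[Chapter 8]{Ho}) with
\[
|\Theta(iu)|^2=f(u)\ \text{ a.e.},\qquad\log|\Theta(x)|^2=\int_\R\log f\dif\omega_x\quad(x>0).
\]
Put $h_0(z)=2b\,\Theta(b)/(z+b)$. Then $\|h_0\|^2=2b|\Theta(b)|^2=v$. The function $\Theta P_n-h_0\in\mathcal H^2$ vanishes at $b$, so it is orthogonal to $h_0$. Therefore
\[
\|\Theta P_n-h_0\|^2=\|P_n\|_f^2-v\to0 .
\]
The subspace $\mathbb C\Theta+q^z\mathcal H^2$ is closed, being the sum of a line and the range of an isometry. Hence $h_0=c_0\Theta+q^zh$ for some $c_0\in\mathbb C$ and $h\in\mathcal H^2$. Since $|h(x)|\le\|h\|/\sqrt{2x}$ and $h_0(x)$ does not decay exponentially, $c_0\ne0$. It follows that
\begin{equation}\label{flat}
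\Lambda(x):=2\log(x+b)+\int_\R\log f\dif\omega_x=\mathrm{const}+O(\sqrt x\,q^x),\qquad x\to+\infty .
\end{equation}

Suppose that \eqref{caseA} holds. Then $\log f(u)+(\frac12+\gamma)\log(1+u^2)$ is the sum of a bounded function and an integrable one. By \eqref{poisson}, $\Lambda(x)=(1-2\gamma)\log x+O(1)$. This contradicts \eqref{flat}, because $\gamma\ne\frac12$.

So \eqref{caseB} holds. Write $f(u)=ce^{\ell(u)}/(\gamma^2+u^2)$. The function $\ell$ is even, and $\int|\ell(u)|e^{\varepsilon'|u|}\dif u<\infty$ for some $\varepsilon'>0$. By \eqref{poisson},
\[
\Lambda(x)=\log c+2\log\frac{x+b}{x+\gamma}+\frac1\pi\int_\R\frac{x\,\ell(u)}{x^2+u^2}\dif u .
\]
As $x\to\infty$, the last term has the asymptotic expansion
\[
\frac1\pi\sum_{j\ge0}(-1)^jx^{-2j-1}\int_\R u^{2j}\ell(u)\dif u,
\]
which contains only odd powers. The coefficient of $x^{-2}$ in the expansion of $\Lambda$ is thus $\gamma^2-b^2$. By \eqref{flat} it vanishes, so $\gamma=b=\frac12$. Now \eqref{flat} forces all even moments of $\ell$ to vanish, and the odd ones vanish by symmetry. The Fourier transform of $\ell$ is holomorphic in a strip, so $\ell=0$ a.e. Hence $f(u)=c/(\frac14+u^2)$ and $R(s,t)=c\min(s,t)$.
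\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{C1}}]
Adding the independent process $G^1$ cannot decrease the variance of any linear combination of the observations. So $\bV$ is invertible, and the first equality in \eqref{var}, together with \eqref{pinf} for $G^0$, gives $\tau_n^{2b}/I_n\ge v$.

Suppose that $\tau_n\to\infty$ and $\Delta_n/\tau_n\to0$. Choose $w_j$ and $s_{j,n}$ for $G^0$ as in \eqref{nodes}. The number of terms is fixed and $s_{j,n}\sim s_j\tau_n\to\infty$, so $\E|\sum_jw_jG^1_{s_{j,n}}|^2=o(\tau_n^{2\gamma})$. Thus \eqref{nodes} holds for $G$, and so does \eqref{goal}. Lemma \ref{law} completes the proof.
\end{proof}

\end{document}
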